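\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\epsilon}

\title{Reception Capacity: Locality, Regret and the Limits of Utility Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{reception capacity} of a radio network is the largest number of nodes that can hear a message in the same round. Dinitz and Ephraim showed that in one natural game, self-interested transmitters can lose a factor of $\Theta(\sqrt n)$ of this capacity. We ask whether a better game would remove the polynomial loss. We consider all games, with arbitrary finite action sets and no public randomness, in which the payoff and behavior of a node depend on what lies within $r$ hops of it, and payoffs are bounded by the degree. The \emph{price} of a game is the factor lost at its worst $\eps$-coarse correlated equilibrium over networks with at most $n$ nodes, where $\eps\le1$.

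For maximum degree $\Delta$ and $\eps\ge4\Delta^{r+2}/n$, we prove that the best possible price is $\Theta(\Delta/\log\Delta)$. Thus no such game beats oblivious random broadcasting by more than a constant factor. For unrestricted degree and $r\ge2$, the best price lies between $\Omega((\eps n)^{1/(r+2)}/\log n)$ and $O(n^{1/(r-1)}\log n)$. Regret $1/n$ is a threshold: for fixed $\delta>0$, every game of constant radius has polynomial price when $\eps\ge n^{-1+\delta}$, while a (computationally inefficient) game of constant radius has price $1+o(1)$ when $\eps\le n^{-1-\delta}$. The impossibility results are unconditional. They come from a fixed point argument that finds a network and a bad equilibrium at the same time.
\end{abstract}

\section{Introduction}

The capacity of a wireless network is of use only if its nodes can attain it without a central scheduler. One way to get there is to give each node a payoff that it can evaluate from its surroundings, and to let it run a no-regret learning algorithm. Once every node has average regret at most $\eps$, the history of play is an $\eps$-coarse correlated equilibrium ($\eps$-CCE). A guarantee for all such equilibria is therefore a guarantee for a distributed protocol, whichever learning algorithms the nodes use~\cite{BHLR08}. This approach has worked well for point-to-point capacity in geometric models~\cite{AD09,Din10,AM11}.

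Dinitz and Ephraim~\cite{DE17} applied it to the \emph{reception capacity} of an arbitrary graph, which is the largest number of nodes that can receive a message in one round. In their game a broadcasting node is rewarded for each neighbor that hears it and penalized for each neighbor that does not. They proved that equilibria with small regret are within $O(\sqrt n)$ of optimal, and that this is tight for their game. A central scheduler, in contrast, can get within $O(\log n)$ in polynomial time.

They also noted that their payoffs are one choice among many, which leaves the source of the polynomial loss unexplained. Perhaps the penalties should depend on degrees, or nodes should be charged for the collisions they cause, or they should be able to exchange bids with nearby nodes. For any particular proposal one can look for a bad network. The difficulty in treating all proposals at once is that \emph{an equilibrium of a local game is not a local object}. Every node responds to its neighbors, who respond to theirs, so an equilibrium can carry information across the whole network. In fact we will construct a game of radius one in which every exact CCE is optimal.

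Our main result is that this power disappears once the regret is polynomially larger than $1/n$. To see the obstruction, take a well-connected core of degree about $\Delta$ and attach leaves to it one at a time. With no leaves, few core nodes should broadcast. With many leaves, most of them should. Between these regimes is a level of activity that jams the core but reaches few leaves. We show that the approximate equilibria of a local game cannot jump over this level. The resulting bound is tight up to a constant factor in terms of $\Delta$, and it is polynomial in $n$ for every fixed radius.

\subsection{Modeling}

Fix $n\ge2$. A \emph{network} is a connected graph $G=(V,E)$ with $V\subseteq[n]$ and $|V|\ge2$. Thus nodes have distinct names, and $n$ is a known upper bound on their number. In a round each node broadcasts or is silent, and a node \emph{receives} if it is silent and has exactly one broadcasting neighbor. Let $D(S)$ be the set of nodes that receive when $S$ broadcasts. The reception capacity is $\opt=\max_S|D(S)|$.

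\begin{definition}
A \emph{game of radius $r$} consists of a finite action set $A$, a payoff rule and a broadcast rule. On a network $G$, each node chooses an action from $A$ and then draws an independent private random number. The \emph{view} of $v$ consists of the name, neighbor list, action and random number of every node within distance $r$ of $v$. The two rules are measurable functions of the view, which give the payoff of $v$ and say whether $v$ broadcasts. We write $u_v(a)$ for the expected payoff of $v$ under $a\in A^V$, and assume that it is finite. The game is \emph{normalized} if $|u_v(a)|$ never exceeds the degree of $v$.
\end{definition}

The action set and the rules may depend on all the parameters ($n$, $r$, $\eps$ and any degree bound), and need not be efficiently computable. They have no access to a public coin or a common round counter, except in Theorem~\ref{thm:coin}.

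Two special cases are worth keeping in mind. The game of~\cite{DE17} with unit reward and penalty, which we call the \emph{basic game}, is a normalized game of radius $2$. Its actions are to be silent, for a payoff of $0$, or to broadcast, for a payoff equal to the number of neighbors that receive minus the number that do not. At the other extreme, an $r$-round randomized algorithm in the LOCAL model is a game of radius $r$ with one action and zero payoffs. We call a game of this kind an \emph{algorithm}.

\begin{definition}
A distribution $p$ on $A^V$ is an \emph{$\eps$-CCE} if
$\E_{a\sim p}[u_v(a_{-v},a'_v)]\le\E_{a\sim p}[u_v(a)]+\eps$
for all $v\in V$ and $a'_v\in A$. Let $R=R(p)$ be the expected number of nodes that receive. The \emph{price} (of total anarchy) of a game at regret $\eps$ is the supremum of $\opt/R(p)$ over all networks and all $\eps$-CCE $p$.
\end{definition}

Let $\Pi(n,r,\eps)$ be the infimum of the price over all normalized games of radius $r$. Let $\Pi_\Delta(n,r,\eps)$ be the same quantity when networks are required to have maximum degree at most $\Delta$.

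\section{Our Results}

\subsection{A Barrier for All Local Games}

We state the main theorem for an arbitrary bound on the payoffs.

\begin{theorem}\label{thm:main}
Let $\Delta\ge2$, $r\ge0$ and $n\ge\Delta^{r+2}$. Consider any game of radius $r$ with $|u_v|\le M$ on all networks of maximum degree at most $\Delta$. On some such network the game has an $\eps$-CCE with
\[
\eps=\frac{4M\Delta^{r+1}}{n}
\qquad\text{and}\qquad
R\le\opt\cdot O\!\left(\frac{\log\Delta}{\Delta}\right),
\]
where the hidden constant is absolute.
\end{theorem}

For fixed $\Delta$, $r$ and $M$, every node has regret $O(1/n)$ in this equilibrium. We prove Theorem~\ref{thm:main} in Section~\ref{sec:upper}. Together with a simple algorithm, it determines the best price for bounded degree.

\begin{theorem}\label{thm:degree}
If $\Delta\ge2$ and $4\Delta^{r+2}/n\le\eps\le1$, then $\Pi_\Delta(n,r,\eps)=\Theta(\Delta/\log\Delta)$. The upper bound is attained by letting all nodes broadcast independently with the same probability. Moreover, on networks of maximum degree at most $\Delta$, the basic game has price at most $18\Delta$ at any regret $\eps\le1/(10\Delta)$.
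\end{theorem}

So where both conditions on $\eps$ hold, no redesign improves on the basic game by more than $O(\log\Delta)$, even if it looks nearly $\log_\Delta(\eps n)$ hops away. Without a degree bound the radius does help, and we can say by how much.

\begin{theorem}\label{thm:general}
If $r\ge2$ and $0\le\eps\le1$, then
\[
\Omega\!\left(\frac{(\eps n)^{1/(r+2)}}{\log n}\right)\le\Pi(n,r,\eps)\le O\!\left(n^{1/(r-1)}\log n\right).
\]
The upper bound is attained by an algorithm.
\end{theorem}

For fixed $\delta>0$ and $n^{-1+\delta}\le\eps\le1$, the best price is thus $n^{\Theta(1/r)}$ up to logarithmic factors, and radius $\Theta(\log n/\log\log n)$ is necessary and sufficient for a polylogarithmic price. This range includes regret of order $1/\sqrt n$, which is where the guarantee of~\cite{DE17} takes effect. Setting $\eps=1$ shows that the best approximation ratio for reception capacity in $r$ LOCAL rounds with private coins is between $n^{1/(r+2)}$ and $n^{1/(r-1)}$, up to logarithmic factors.

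The upper bound in Theorem~\ref{thm:general} gives the nodes no choices. We also obtain the rate $n^{O(1/r)}$ from a game in the style of the basic game. In this \emph{team game}, a node selects a set of nearby nodes to broadcast, is rewarded for their successes, and pays for every node that they reach.

\begin{theorem}\label{thm:team}
For every integer $h\ge1$, the team game with parameter $h$ has radius $8h+2$, and its price is $O(n^{1/h}\log n)$ at any regret $\eps\le1/32$.
\end{theorem}

The team game is not normalized: on networks of degree $\Delta$ its payoffs are bounded by $O(n^{1/h}\log n)\cdot(\Delta+1)^{4h+1}$. For fixed $h\ge2$, Theorem~\ref{thm:main} still shows that every game with this radius and payoff bound has price $n^{\Omega(1/h)}$ at regret $1/32$.

\subsection{Small Regret and Public Coins}

Theorem~\ref{thm:main} uses a positive regret and excludes public randomness. Neither condition can simply be dropped. First, regret $1/n$ is the true threshold.

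\begin{theorem}\label{thm:small}
For every $r\ge1$ there is a normalized game of radius $r$ in which every $\eps$-CCE on every network satisfies $R\ge\left(1-4\eps\,n^{1+2/(r+1)}\right)\opt$.
\end{theorem}

If $\eps\le n^{-1-\delta}$, then radius $\lceil2/\delta\rceil$ gives price $1+o(1)$. This game has a huge action set and its broadcast rule solves an NP-hard problem. Its purpose is to locate the threshold.

Second, with a public coin the Decay protocol~\cite{BGI92} is within $O(\log\Delta)$ of optimal at radius $0$. It uses a coin with about $\log\Delta$ values, and we show that no fixed number of values is enough. In a game with a \emph{$j$-valued public coin}, a random variable with $j$ possible values is drawn independently of everything else and is added to every view. An action may specify what to do for each value, so this also models a round counter modulo $j$.

\begin{theorem}\label{thm:coin}
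Fix $j\ge1$, let $\Delta$ be sufficiently large, and let $n\ge\Delta^{r+4}$. For every game of radius $r$ with a $j$-valued public coin, there are a network with at least $n/\Delta$ nodes and maximum degree at most $\Delta$, and a profile of independent mixed strategies, such that all but $\Delta^{r+2}$ nodes play best responses and $R\le\opt\cdot O(\log\Delta/\Delta^{1/j})$. Conversely, an algorithm of radius $0$ with such a coin has $R\ge\opt\cdot\Omega(\log\Delta/\Delta^{1/j})$ on all networks of maximum degree at most $\Delta$. The hidden constants depend on $j$.
\end{theorem}

The equilibrium condition here is not that of an $\eps$-CCE, since the few exceptional nodes may have large regret. For algorithms the distinction is irrelevant.

\subsection{Related Work}

\subsubsection{Capacity and radio networks}
The closest work is~\cite{DE17}, which introduced reception capacity and analyzed payoffs that are linear in the numbers of successes and failures. It followed work on point-to-point capacity games~\cite{AD09,Din10,AM11}. We are not aware of an earlier bound for reception capacity that covers all local games. The centralized problem is closely related to Unique Coverage, whose hardness was studied in~\cite{DFHS08,GL16}. Extremal bounds on the number of receptions in one round appear in~\cite{GHK13,APPS18}.

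\subsubsection{Utility design and locality}
Optimizing the price of anarchy over payoff rules is known as utility design~\cite{Gai09,MW13,PCM20}. That literature mostly fixes the actions and considers payoffs that are sums over resources. Roughgarden~\cite{Rou14} derived bounds for whole families of games from computational and communication complexity. Hirvonen et al.~\cite{HSCS23} transferred LOCAL lower bounds to best-response dynamics by simulation. A simulation gives no information once the number of steps exceeds the diameter, whereas our argument is about the equilibria themselves. Trade-offs between rounds and approximation are known for covering and packing problems~\cite{KMW16}, and the rate $n^{\Theta(1/r)}$ is known for independent set~\cite{BHKK16}.

\subsubsection{Techniques}
Changing an input step by step until the output reaches a forbidden middle value is the idea behind bivalence arguments~\cite{FLP85} and the overlap gap method~\cite{GS17}. Following fixed points along a parameter goes back to Browder~\cite{Bro60}, and we treat the parameter as an extra coordinate as in~\cite{SS23}. What we add is the application to arbitrary local games, with an adaptive choice of path that makes the regret of every node small. Our algorithm for general networks combines Decay with the exponential shifts of~\cite{MPX13} and the margin rule of~\cite{EN16}. The team game is analyzed by ball growing~\cite{Awe85} and a summation over deviations as in smoothness proofs~\cite{Rou15}. Theorem~\ref{thm:small} combines the use of the whole graph as a locally checkable label~\cite{KKP10} with the argument that a CCE of a zero-sum polymatrix game has equilibrium marginals~\cite{CCDP16}.

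\subsection{Notation}
We write $N(v)$ for the set of neighbors of $v$, $d(v)$ for its degree, and $B(v,k)$ for the set of nodes within distance $k$ of $v$. For a set $S$, let $B(S,k)=\bigcup_{v\in S}B(v,k)$ and $N[S]=B(S,1)$. A \emph{mixed profile} is a product distribution on actions. Throughout, $L=\lceil\log_2n\rceil+1$.

\section{Upper Bound on Successful Receptions}\label{sec:upper}

In this section we prove Theorem~\ref{thm:main}, and then the first half of Theorem~\ref{thm:coin}. We may assume that $\Delta$ exceeds a large constant, since otherwise any Nash equilibrium on a single edge satisfies Theorem~\ref{thm:main}.

\subsection{The Networks}

We begin with the core.

\begin{lemma}\label{lem:core}
Let $q\ge3$, $s\ge2q+1$ and $m=\lceil4s\ln q/q\rceil$. There is a connected graph $H$ on $s$ nodes, with all degrees in $[2q,4q]$, in which every two disjoint sets of $m$ nodes are joined by an edge. Its reception capacity is at least $s/8$.
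\end{lemma}
\begin{proof}
On the node set $\mathbb Z_s$, join each $v$ to $v\pm1,\dots,v\pm q$. Also join it to $\pi_1(v),\dots,\pi_q(v)$ for independent uniformly random permutations $\pi_i$, discarding loops and repeated edges. The graph is connected and has the stated degrees. Two fixed disjoint $m$-sets have no edge between them with probability at most $(1-m/s)^{mq}\le q^{-4m}$. There are at most $(es/m)^{2m}\le q^{2m}$ such pairs, so some choice of permutations works for all of them.

If every node broadcasts independently with probability $1/(4q)$, a node of degree $k$ receives with probability $\frac{k}{4q}(1-\frac1{4q})^k\ge\frac12\cdot\frac14$.
\end{proof}

Set
\[
q=\lfloor\Delta/7\rfloor,\qquad s=\left\lfloor\frac{n}{2q+2}\right\rfloor,\qquad m=\left\lceil\frac{4s\ln q}{q}\right\rceil,\qquad b=\Delta^r.
\]
Since $s\ge n/\Delta\ge b\Delta$, we have
\begin{equation}\label{eq:params}
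b\le s/q\le m\le5s\ln q/q\qquad\text{and}\qquad e^{-m/b}\le q^{-4}.
\end{equation}
Let $H$ be the graph from Lemma~\ref{lem:core}, and call its node set $K$ the \emph{core}. For each core node reserve an ordered list of $2q+1$ further names. This uses $s(2q+2)\le n$ names in all.

For a vector $x$ of nonnegative integers indexed by $K$, write $|x|=\sum_vx_v$. Call $x$ \emph{balanced} if
\[
|x|\le qs\qquad\text{and}\qquad x_v\le1+2|x|/s\quad\text{for all }v\in K.
\]
For balanced $x$, let $G_x$ be obtained from $H$ by attaching to each $v$ the first $x_v$ of its reserved names as leaves. We will use the following facts.
\begin{enumerate}
\item $G_x$ is a network of maximum degree at most $6q+1\le\Delta$.
\item At most $(4q+1)^r\le b$ core nodes lie within distance $r$ of any node.
\item $\opt(G_x)\ge\max\{s/8,|x|\}\ge(s+|x|)/9$. The first term comes from Lemma~\ref{lem:core} with silent leaves, and the second from letting exactly the core broadcast.
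\item The set $J(x)=\{v\in K:x_v\le2|x|/s\}$ has at least $s/2$ elements, by Markov's inequality. If $|x|<qs$ and $v\in J(x)$, then $x+e_v$ is balanced, where $e_v$ is the unit vector at $v$.
\end{enumerate}

\subsection{Profiles with Few Receptions}

Fix a game as in Theorem~\ref{thm:main}. To compare different networks, we regard all $s(2q+2)$ names as players, and give payoff $0$ to those that are absent from $G_x$. Let $\Sigma$ be the set of mixed profiles of these players. It is a product of simplices and does not depend on $x$.

Let $Z$ be the number of broadcasting core nodes, and let $z_x(\sigma)$ be its expectation when $\sigma\in\Sigma$ is played on $G_x$. Nearby nodes need not broadcast independently, so we use a tail bound for read-$b$ families in the style of~\cite{GLSS15}.

\begin{lemma}\label{lem:tail}
Let $Z=\sum_vY_v$, where the $Y_v$ are $\{0,1\}$-valued functions of independent random variables, and each variable is an argument of at most $b$ of the functions. If $\E[Z]\ge5m$, then $\Pr[Z<2m]\le e^{-m/b}$.
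\end{lemma}
\begin{proof}
Finner's inequality~\cite{Fin92} states that $\E[\prod_vF_v]\le\prod_v\E[F_v^b]^{1/b}$ for nonnegative functions $F_v$ of independent variables, provided that each variable is an argument of at most $b$ of them. Take $F_v=e^{-Y_v/b}$. Then $\E[F_v^b]=1-(1-1/e)\E[Y_v]\le e^{-0.6\,\E[Y_v]}$, so $\E[e^{-Z/b}]\le e^{-3m/b}$. Markov's inequality gives the claim.
\end{proof}

The next lemma identifies the level of activity that is bad for both the core and the leaves.

\begin{lemma}\label{lem:bad}
Let $x$ be balanced, let $\sigma\in\Sigma$, and write $z=z_x(\sigma)$. Suppose that
\begin{enumerate}
\item[(i)] $z\ge5m$ or $|x|=qs$, and
\item[(ii)] $z\le7m$ or $x=0$.
\end{enumerate}
Then on $G_x$ we have $R(\sigma)\le153\,(m/s)\,\opt$.
\end{lemma}
\begin{proof}
We first count receptions in the core. If $Z\ge2m$, choose disjoint sets $X_1,X_2$ of $m$ broadcasting core nodes each. A core node that receives lies outside both sets and has no neighbor in at least one of them. By Lemma~\ref{lem:core}, fewer than $m$ core nodes outside $X_i$ have no neighbor in $X_i$. Hence fewer than $2m$ core nodes receive.

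Under $\sigma$ the pairs (action, random number) of the nodes are independent, and each pair is in the view of at most $b$ core nodes. So if $z\ge5m$, then Lemma~\ref{lem:tail} and~\eqref{eq:params} bound the expected number of core receptions by $2m+sq^{-4}\le3m$. If instead $|x|=qs$, the number is at most $s=|x|/q\le(m/s)|x|$. In both cases it is at most $3(m/s)(s+|x|)$.

A leaf receives only if its core neighbor broadcasts. By (ii) and balance, the expected number of leaves that receive is at most $7m(1+2|x|/s)\le14(m/s)(s+|x|)$. Adding the two bounds and using $s+|x|\le9\,\opt$ proves the lemma.
\end{proof}

\subsection{Finding an Equilibrium}

We look for profiles at the bad level that are in equilibrium everywhere except near one node.

\begin{definition}
Let $x$ be balanced and $v\in K$. A profile $\sigma\in\Sigma$ is \emph{$(x,v)$-critical} if $5m\le z_x(\sigma)\le7m$ and every node of $G_x$ outside $B(v,r)$ plays a best response to $\sigma$ in the game on $G_x$.
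\end{definition}

If one network has critical profiles at many places, then averaging spreads the regret evenly.

\begin{lemma}\label{lem:average}
Let $x$ be balanced, and suppose that there is an $(x,v)$-critical profile $\sigma^v$ for every $v\in J(x)$. Then $G_x$ has a $(4Mb/s)$-CCE with $R\le153\,(m/s)\,\opt$.
\end{lemma}
\begin{proof}
Choose $v\in J(x)$ uniformly at random and play $\sigma^v$. The bound on $R$ follows from Lemma~\ref{lem:bad}. Now fix a node $w$ and an action to which it might deviate. Under $\sigma^v$, its expected gain is at most $0$ if $\dist(v,w)>r$, and at most $2M$ otherwise. The second case holds for at most $b$ of the at least $s/2$ choices of $v$. So the overall gain is at most $4Mb/s$.
\end{proof}

Otherwise we will be able to add all the leaves without meeting a critical profile. We show that this forces a bad exact equilibrium at one of the two ends.

\begin{lemma}\label{lem:path}
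Let $T=qs$, and let $0=x^0,x^1,\dots,x^T$ be balanced vectors with $x^{i+1}=x^i+e_{v_i}$. Suppose that for every $i<T$ there is no $(x^i,v_i)$-critical profile. Then either $G_{x^0}$ has a Nash equilibrium $\sigma$ with $z_{x^0}(\sigma)>6m$, or $G_{x^T}$ has a Nash equilibrium $\sigma$ with $z_{x^T}(\sigma)<6m$.
\end{lemma}
\begin{proof}
For an integer $t\in[0,T]$, let $u^t$ be the payoff functions on $G_{x^t}$ and let $z^t=z_{x^t}$. Extend both to real $t\in[0,T]$ by linear interpolation between consecutive integers. For a player $w$ and an action $\alpha\in A$, define
\[
g_w(\alpha)=\max\{0,\;u_w^t(\sigma_{-w},\alpha)-u_w^t(\sigma)\},
\qquad
\Phi(t,\sigma)_w(\alpha)=\frac{\sigma_w(\alpha)+g_w(\alpha)}{1+\sum_{\alpha'}g_w(\alpha')}.
\]
This is Nash's map~\cite{Nash51}. It is continuous in $(t,\sigma)$, and $\Phi(t,\sigma)=\sigma$ if and only if $\sigma$ is a Nash equilibrium for the payoffs $u^t$.

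Let $[y]_0^T$ denote the point of $[0,T]$ nearest to $y$. By Brouwer's theorem, the continuous map
\[
(t,\sigma)\longmapsto\left(\,[\,t+6m-z^t(\sigma)\,]_0^T,\;\Phi(t,\sigma)\right)
\]
of $[0,T]\times\Sigma$ to itself has a fixed point $(t,\sigma)$. Then $\sigma$ is a Nash equilibrium for $u^t$. If $z^t(\sigma)>6m$ then $t=0$, and if $z^t(\sigma)<6m$ then $t=T$. These are the two conclusions of the lemma.

It remains to rule out $z^t(\sigma)=6m$. Choose $i<T$ with $t\in[i,i+1]$. Attaching a leaf to $v_i$ changes no distance between existing nodes, and changes no existing neighbor list except that of $v_i$. So a node $w$ of $G_{x^i}$ outside $B(v_i,r)$ has the same view in $G_{x^i}$ and $G_{x^{i+1}}$. This has two consequences. First, $u_w^t=u_w^i$, so $w$ plays a best response on $G_{x^i}$. Second, at most $b$ core nodes can behave differently in the two networks, so $|z^i(\sigma)-z^t(\sigma)|\le b\le m$. Thus $\sigma$ is $(x^i,v_i)$-critical, which is a contradiction.
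\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Start at $x=0$. While $|x|<qs$ and there is some $v\in J(x)$ with no $(x,v)$-critical profile, replace $x$ by $x+e_v$. All the vectors visited are balanced.

If the process stops with $|x|<qs$, then Lemma~\ref{lem:average} applies, and $4Mb/s\le4M\Delta^{r+1}/n$. If it reaches $|x|=qs$, then Lemma~\ref{lem:path} gives a Nash equilibrium, and hence a $0$-CCE, that satisfies the hypotheses of Lemma~\ref{lem:bad}. In both cases $R\le153\,(m/s)\,\opt$, and $m/s=O(\log\Delta/\Delta)$ by~\eqref{eq:params}.
\end{proof}

For a normalized game we can take $M=\Delta$. The condition $4\Delta^{r+2}/n\le\eps\le1$ implies $n\ge\Delta^{r+2}$, so we obtain the lower bound on the price in Theorem~\ref{thm:degree}. Taking $\Delta=\lfloor(\eps n/4)^{1/(r+2)}\rfloor$ gives the lower bound in Theorem~\ref{thm:general}. If this value of $\Delta$ is less than $2$, that bound holds because every price is at least $1$.

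\subsection{Games with a Public Coin}

A coin with $j$ values allows $j$ different levels of activity. We therefore use $j+1$ classes of receivers, no two of which are served well by the same level, and replace the path by a simplex.

\begin{proof}[Proof of the first half of Theorem~\ref{thm:coin}]
Hidden constants in this proof depend on $j$. We reset the parameters to
\[
q=\left\lfloor\left(\frac{\Delta}{2j+4}\right)^{1/j}\right\rfloor,\quad
s=\left\lfloor\frac n{jq+1}\right\rfloor,\quad
b=\Delta^{r+2},\quad
m_i=\left\lceil\frac{4js\ln q}{q^i}\right\rceil\quad(1\le i\le j).
\]
Then $s\ge n/\Delta$, so $b\le s/q^j\le m_i$, $e^{-m_i/b}\le q^{-4j}$ and $m_i=O(s\ln q/q^i)$. In a graph of maximum degree $\Delta$, any $j$ balls of radius $r+1$ contain at most $2j\Delta^{r+1}\le b$ nodes in total.

\emph{The networks.} The core, which we call class $j$, is the graph of Lemma~\ref{lem:core} on $\mathbb Z_s$ with $q^j$ in place of $q$. For each $0\le i<j$ we prepare a pool of nodes of class $i$, consisting of $q$ batches of $s$ nodes. Node number $v$ of a batch is joined to the core nodes $v+1,\dots,v+q^i$, and to the images of $v$ under $q^i$ random permutations chosen independently for that batch. Its degree is in $[q^i,2q^i]$, and each core node has at most $2q^i$ neighbors in the batch.

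For $1\le i<j$, a given set of $m_i$ core nodes and a given set of $m_1$ nodes of pool $i$ have no edge between them with probability at most $(1-m_i/s)^{m_1q^i}\le q^{-4jm_1}$. The number of such pairs is at most $\binom{s}{m_i}\binom{qs}{m_1}\le q^{(j+2)m_1}$. So we can fix the permutations so that all such pairs are joined.

For $x\in\{0,\dots,qs\}^j$, let $G_x$ consist of the core and the first $x_i$ nodes of each pool $i$, taken batch by batch. It has between $s$ and $n$ nodes, and its maximum degree is at most $(4+2j)q^j\le\Delta$. If core nodes broadcast independently with probability $1/(2q^i)$ and all others are silent, then each node of class $i<j$ receives with probability at least $1/8$. Together with Lemma~\ref{lem:core}, this gives $\opt(G_x)=\Omega(s+|x|)$.

\emph{Receptions in one class.} Fix a mixed profile on $G_x$, condition on a value of the coin, and let $z$ be the expected number of broadcasting core nodes.
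\begin{enumerate}
\item[(a)] If $i\ge1$ and $z\ge5m_i$, then by Lemma~\ref{lem:tail}, at least $2m_i$ core nodes broadcast except with probability $q^{-4j}$. Taking two disjoint sets of $m_i$ of them, as in Lemma~\ref{lem:bad}, shows that fewer than $2m_1$ nodes of class $i$ then receive. So class $i$ has at most $2m_1+qs\cdot q^{-4j}$ expected receptions.
\item[(b)] If $i<j$ and $z\le7m_{i+1}$, then class $i$ has at most $7m_{i+1}\cdot2q^i(1+x_i/s)$ expected receptions, by counting the neighbors of broadcasting core nodes.
\end{enumerate}
Both bounds are $O(\ln q/q)\cdot(s+|x|)$.

\emph{The fixed point.} Consider the disjoint open intervals
\[
I_0=(6m_1,\infty),\qquad I_i=(6m_{i+1},6m_i)\quad(0<i<j),\qquad I_j=(-\infty,6m_j).
\]
As before, absent nodes are players with payoff $0$. Extend the payoffs, and the conditional expectations $z_1,\dots,z_j$ for the $j$ values of the coin, to real $x\in[0,qs]^j$ by multilinear interpolation on unit cubes. For a probability vector $y=(y_0,\dots,y_j)$, evaluate them at $(y_0qs,\dots,y_{j-1}qs)$, and let
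\[
P_i(y,\sigma)=\sum_{k=1}^j\dist\bigl(z_k(y,\sigma),\,\mathbb R\setminus I_i\bigr).
\]
These functions are continuous and nonnegative. There are $j$ numbers $z_k$ and $j+1$ intervals, so $\min_iP_i=0$ everywhere.

Update $\sigma$ by Nash's map for the interpolated payoffs. Update $y$ to $(y+g)/(1+\sum_ig_i)$, where $g_i=\max\{0,\sum_ly_lP_l-P_i\}$. Brouwer's theorem gives a fixed point $(y,\sigma)$, at which $g=y\sum_ig_i$. Some index in the support of $y$ has $g_i=0$, so $g=0$. Hence $\sum_ly_lP_l\le\min_iP_i=0$, and $P_i=0$ whenever $y_i>0$.

Let $x_i=\lfloor y_iqs\rfloor$ for $i<j$, and play $\sigma$ on $G_x$. The networks with positive weight in the interpolation are obtained from $G_x$ by adding some of at most $j$ specific nodes. Only nodes within distance $r+1$ of these can have different views. So all but $b$ nodes of $G_x$ play best responses, and each $z_k$ differs from its interpolated value by at most $b$.

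It follows that a class with $y_i>0$ satisfies (a) or (b) for every value of the coin. A class $i<j$ with $y_i=0$ is empty. If $y_j=0$, then $|x|\ge qs-j$, so the core has only $O(|x|/q)$ nodes. Summing over the classes gives $R\le O(\ln q/q)\cdot(s+|x|)\le\opt\cdot O(\log\Delta/\Delta^{1/j})$.
\end{proof}

\section{Lower Bounds on Successful Receptions}

We now give the positive results. In the first three subsections we compare $R$ with $|V|$, which is at least $\opt$.

\subsection{Bounded Degree}

The first algorithm is slotted ALOHA~\cite{Abr70}, run at a slightly higher rate than usual.

\begin{lemma}\label{lem:aloha}
Let $\gamma=\Delta^{1/j}\ge2$. Choose a public $i\in[j]$ uniformly, and let every node broadcast independently with probability $\ln\gamma/(2\gamma^i)$. In a network of maximum degree at most $\Delta$, every node receives with probability at least $\ln\gamma/(4j\gamma)$.
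\end{lemma}
\begin{proof}
Write the degree of the node as $d=k\gamma^{i-1}$ with $i\in[j]$ and real $k\in[1,\gamma]$. Condition on the coin taking this value $i$, and let $\alpha\le1/2$ be the broadcast probability. The node receives with probability
\[
d\alpha(1-\alpha)^d\ge d\alpha\,e^{-2\alpha d}=\frac{\ln\gamma}{2\gamma}\cdot k\gamma^{-k/\gamma}.
\]
The last factor is log-concave in $k$. It is at least $1/2$ at $k=1$ and equals $1$ at $k=\gamma$, so it is at least $1/2$ throughout.
\end{proof}

This completes the proof of Theorem~\ref{thm:coin}. For $j=1$ there is no public coin, and we get $\Pi_\Delta=O(\Delta/\log\Delta)$. The rest of Theorem~\ref{thm:degree} is the following simple variant of the analysis in~\cite{DE17}.

\begin{lemma}
In a network of maximum degree at most $\Delta$, every $\eps$-CCE of the basic game with $\eps\le1/(10\Delta)$ has $R\ge|V|/(18\Delta)$.
\end{lemma}
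\begin{proof}
Let $S$ be the random set of broadcasters and let $F=N[S]$. The payoffs sum to $2|D(S)|-\sum_{v\in S}d(v)$. Since silence earns $0$, we get $\E[\sum_{v\in S}d(v)]\le2R+\eps|V|$, and so $\E|F|\le4R+2\eps|V|$.

If $v$ deviates to broadcasting, then all its neighbors outside $F$ receive, so it earns at least $1-2|N(v)\cap F|$. The expected payoffs sum to at most $R$, so summing over $v$ gives $|V|-2\Delta\E|F|\le R+\eps|V|$. Hence $|V|\le9\Delta R+5\Delta\eps|V|\le9\Delta R+|V|/2$.
\end{proof}

\subsection{General Networks}

We use the following standard property of Decay~\cite{BGI92}, which is proved in Appendix~\ref{app:decay}.

\begin{lemma}\label{lem:decay}
Let $1\le k\le n$. Choose $t\in[L]$ uniformly, and let each of $k$ nodes broadcast independently with probability $2^{-t}$. Then exactly one of them broadcasts with probability at least $1/(8L)$.
\end{lemma}

Without a public coin, a node has to borrow $t$ from someone nearby. We arrange that, reasonably often, all the active neighbors of a given node borrow it from the same place.

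\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:general}]
Let $\beta=\ln(2n)/(r-1)$. Each node $c$ draws an exponential random variable $\xi_c$ of rate $\beta$ and a uniform $t_c\in[L]$. The \emph{score} of $c$ at $w$ is $f_c(w)=\xi_c-\dist(c,w)$. Node $w$ \emph{follows} $c\in B(w,r)$ if $f_c(w)>f_{c'}(w)+1$ for all other $c'\in B(w,r)$. A node that follows $c$ broadcasts with probability $2^{-t_c}$, using its own coin. A node that follows nobody is silent. This algorithm has radius $r$.

Fix a node $v$. For each $c\in V$ let $\ell_c=\min_{w\in N(v)}\dist(c,w)$ and $y_c=\xi_c-\ell_c$. Say that $c$ \emph{wins} if $y_c>y_{c'}$ for all $c'\ne c$, and that it \emph{wins clearly} if $y_c>y_{c'}+1$ for all $c'\ne c$. Almost surely some node $c$ wins. The neighbors of $v$ have $y\ge0$, so the winner has $\xi_c\ge\ell_c$. Thus the winner has $\ell_c\ge r-1$ with probability at most $ne^{-\beta(r-1)}=1/2$.

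For every real $\tau$ we have $\Pr[\xi_c>\tau+1]\ge e^{-\beta}\Pr[\xi_c>\tau]$. Conditioning on the other variables gives $\Pr[c\text{ wins clearly}]\ge e^{-\beta}\Pr[c\text{ wins}]$. So with probability at least $e^{-\beta}/2$, some $c$ with $\ell_c\le r-2$ wins clearly.

Suppose that this happens. Every $w\in N(v)$ has $\dist(c,w)\le\ell_c+2\le r$, and for $c'\ne c$ we have
\[
f_{c'}(w)\le y_{c'}<y_c-1\le f_c(w)+1.
\]
Hence no neighbor of $v$ follows a node other than $c$. A neighbor $w$ nearest to $c$ has $f_c(w)=y_c$, so it does follow $c$. These events depend only on the variables $\xi$. By Lemma~\ref{lem:decay}, exactly one neighbor of $v$ then broadcasts with probability at least $1/(8L)$. Given all the other random choices, $v$ is silent with probability at least $1/2$. Therefore $v$ receives with probability at least $(2n)^{-1/(r-1)}/(32L)$.
\end{proof}

\subsection{The Team Game}

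Let $\lambda=n^{1/h}$ and $\rho=64\lambda L$. The action of $v$ is a set $a_v\subseteq[n]$, and its \emph{team} is $T_v=a_v\cap B(v,4h)$. A node broadcasts if it belongs to some team. Let $r_v$ be the number of nodes of $D(T_v)$ that lie outside $N[T_w]$ for all $w\ne v$. The payoff of $v$ is
\[
u_v=\rho\,r_v-|N[T_v]|.
\]
This depends only on the nodes in $B(v,8h+2)$. Every node counted by $r_v$ does receive, and it is counted for no other player, so $\sum_v\E[r_v]\le R$. We begin by finding good deviations.

\begin{lemma}\label{lem:teams}
Every network has a set of players $Q$, teams $T_v^*\subseteq B(v,4h)$ and pairwise disjoint sets $W_v\subseteq D(T_v^*)$ for $v\in Q$, such that $|N[T_v^*]|\le\rho|W_v|/2$ and $\sum_{v\in Q}|W_v|\ge|V|/4$.
\end{lemma}
\begin{proof}
We show that every $U\subseteq V$ with $|U|\ge|V|/2$ contains a node $v$ and a nonempty set $W_v$ for which a suitable team exists. We can then start from $U=V$ and repeatedly remove $W_v\cup\{v\}$. This ends with $\sum_v(|W_v|+1)>|V|/2$, which proves the lemma.

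Start with $U'=U$. While $U'$ is nonempty, pick any $v\in U'$. Since $\lambda^h=n$, there is $0\le i<h$ with $|B(v,4i+4)\cap U'|\le\lambda|B(v,4i)\cap U'|$. Make $B(v,4i)\cap U'$ a cluster with center $v$, and remove $B(v,4i+4)$ from $U'$. The clusters contain at least $|V|/(2\lambda)$ nodes in total. They are at distance at least $5$ from each other, so the sets $B(C,2)$ are disjoint. Hence some cluster $C$, with center $v$, has $|B(C,2)|\le2\lambda|C|$.

Choose $t\in[L]$ uniformly and select each node of $N[C]$ with probability $2^{-t}$. By Lemma~\ref{lem:decay}, each node of $C$ is unselected and has exactly one selected neighbor with probability at least $1/(16L)$. So there is a set $T_v^*\subseteq N[C]\subseteq B(v,4h)$ for which $W_v=D(T_v^*)\cap C$ has at least $|C|/(16L)$ nodes. Finally, $|N[T_v^*]|\le|B(C,2)|\le32\lambda L|W_v|=\rho|W_v|/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:team}]
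Consider an $\eps$-CCE, and let $F=\bigcup_vN[T_v]$. The empty team earns $0$, so
\[
\E|F|\le\sum_v\E|N[T_v]|\le\rho R+\eps|V|.
\]
If $v\in Q$ deviates to $T_v^*$, it earns at least $\rho|W_v\setminus F|-\rho|W_v|/2$. Summing over $Q$ and using $u_v\le\rho r_v$ gives
\[
\rho|V|/8-\rho\,\E|F|\le\rho R+\eps|V|.
\]
Together these imply $|V|/8\le(\rho+1)R+2\eps|V|$. For $\eps\le1/32$ we get $R\ge|V|/(16(\rho+1))$.
\end{proof}

\subsection{Small Regret}

We finish by proving Theorem~\ref{thm:small}. In this game each node guesses the entire network, and the payments make wrong guesses rare at equilibrium.

Let $\mathcal G$ be the finite set of all networks. An action of $v$ consists of a \emph{claim} $g_v\in\mathcal G$ and a function $\varphi_v:\mathcal G\to[n]$. Any value of $\varphi_v$ outside $N(v)$ is read as the smallest neighbor of $v$, so $\varphi_v$ nominates one neighbor for each possible claim. A claim is \emph{correct at $v$} if it contains $v$ and gives $v$ its true neighbor list. For each ordered pair of neighbors $(v,w)$,
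\begin{quote}
$v$ pays one unit to $w$ if $\varphi_v(g_w)=w$ and $g_w$ is correct at both $v$ and $w$.
\end{quote}
The payoff of a node is what it collects minus what it pays. These payoffs have radius $1$, are normalized, and sum to zero.

\begin{lemma}\label{lem:claims}
In every $\eps$-CCE on a network $G$, each node claims $G$ with probability at least $1-\eps n$.
\end{lemma}
\begin{proof}
Let $\mu_w$ be the distribution of $g_w$. For $w\in N(v)$, let $\mu_{vw}(g)=\mu_w(g)$ if $g$ is correct at $v$ and $w$, and let $\mu_{vw}(g)=0$ otherwise. Define
\[
\theta_v(g)=\min_{w\in N(v)}\mu_{vw}(g),\qquad o_v=\sum_g\theta_v(g)\le1.
\]
Suppose that $v$ deviates by claiming $G$ and nominating, for each $g$, a neighbor that attains this minimum. It then pays $o_v$ in expectation, and it collects one unit from each neighbor $w$ with $\varphi_w(G)=v$. Every $w$ nominates exactly one neighbor for $G$, so the amounts collected in these $|V|$ deviations add up to $|V|$. The equilibrium payoffs sum to zero, and hence
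\begin{equation}\label{eq:overlap}
\sum_v(1-o_v)\le\eps|V|\le\eps n.
\end{equation}

Now fix $w$. List the nodes $v_1,v_2,\dots$ that can be reached from $w$ by a walk of odd length, in order of the length of the shortest such walk. Let $\nu_0=\mu_w$ and let $\nu_i=\min\{\nu_{i-1},\theta_{v_i}\}$ pointwise. Each $v_i$ has a neighbor $w_i$ that either equals $w$ or is adjacent to an earlier node of the list. In both cases $\nu_{i-1}\le\mu_{w_i}$. Also $\theta_{v_i}\le\mu_{w_i}$, so
\[
\nu_{i-1}-\nu_i\le\mu_{w_i}-\theta_{v_i}.
\]
The right side has total mass $1-o_{v_i}$. By~\eqref{eq:overlap}, the last function $\nu$ in the sequence has mass at least $1-\eps n$.

A claim in the support of $\nu$ is correct at every $v_i$ and at all of their neighbors. These are all the nodes of $G$. Claims are connected graphs, so such a claim equals $G$. Since $\nu\le\mu_w$, we conclude that $\mu_w(G)\ge1-\eps n$.
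\end{proof}

One mistaken broadcaster can jam many receivers, so nodes take a weighted vote before they act.

\begin{proof}[Proof of Theorem~\ref{thm:small}]
For each $g\in\mathcal G$, fix a set $S^*(g)$ that attains the reception capacity of $g$. Let $\lambda=n^{1/(r+1)}$. Node $w$ gives weight $\lambda^{-\dist(w,c)}$ to the claim of each $c\in B(w,r)$, and selects a claim $g$ of largest total weight, breaking ties by a fixed order. It broadcasts if and only if $w\in S^*(g)$.

Let $W_w=\sum_{c\in V}\lambda^{-\dist(w,c)}$, and let $X_w$ be the part of this sum that comes from nodes whose claim is not $G$. Nodes outside $B(w,r)$ contribute at most $n\lambda^{-(r+1)}=1$ to $W_w$, and $w$ itself contributes $1$. So the votes at $w$ have total weight at least $W_w/2$. If $w$ selects a wrong claim, then wrong claims carry at least half of this weight, and $X_w\ge W_w/4$.

Fix $v\in D(S^*(G))$. It receives unless some $w\in B(v,1)$ selects a wrong claim. For such $w$ we have $X_v\ge X_w/\lambda$ and $W_w\ge W_v/\lambda$, and so $X_v\ge W_v/(4\lambda^2)$. Lemma~\ref{lem:claims} gives $\E[X_v]\le\eps nW_v$. By Markov's inequality, $v$ fails to receive with probability at most $4\lambda^2\eps n$. Summing over the $\opt$ nodes of $D(S^*(G))$ proves the theorem.
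\end{proof}

\section{Open Questions}

Theorem~\ref{thm:small} relies on very large action sets. If the only actions are to broadcast and to be silent, must every game of constant radius have polynomial price even at exact equilibria? Does Theorem~\ref{thm:coin} hold with small regret for every node when $j\ge2$? For $\eps=n^{-1+\delta}$ with $0<\delta<1$, the exponents in Theorem~\ref{thm:general} differ by a factor of about $1/\delta$, and it would be interesting to know which is right. Finally, Theorem~\ref{thm:main} limits what can be deduced from a regret bound alone. It does not say that a particular learning algorithm reaches the bad equilibrium. Do standard dynamics, such as multiplicative weights from a uniform start, stay near it for polynomially many rounds?

\appendix
\section{One Round of Decay}\label{app:decay}

\begin{proof}[Proof of Lemma~\ref{lem:decay}]
With probability $1/L$ we have $t=\lceil\log_2k\rceil+1$. For this value, $\alpha=2^{-t}$ satisfies $1/4<k\alpha\le1/2$. Exactly one node then broadcasts with probability $k\alpha(1-\alpha)^{k-1}\ge k\alpha(1-k\alpha)\ge1/8$.
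\end{proof}

\end{document}
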